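\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\Cost}{\mathcal{C}}

\title{Tight Approximation Bounds for Computing\\
Alternative Paths in the Quotient Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A congested route can be relieved by recommending a second one. The \emph{Single Alternative Path} problem (SAP) of Bläsius et al.\ asks for the recommendation that minimizes the overall travel time when a psychological model determines how many drivers follow it. The known exact algorithms take exponential time, while NP-hardness was known only for an artificial model. We determine the approximability of SAP in their Quotient Model, which describes the drivers by a function $c$ and includes the User Equilibrium and the Linear Model. For every rational function $c$ defining such a model and for polynomial edge costs, there is an explicit number $\rho(c)\ge1$ such that every approximation factor above $\rho(c)$ is achievable in polynomial time and every factor below it is NP-hard. We have $\rho(c)=1$ exactly for the weakly Pareto-conform models. For these, SAP has a fully polynomial-time approximation scheme, and its disjoint and 1-disjoint variants are solvable exactly in polynomial time. Solving SAP itself exactly is NP-hard for every rational $c$, even on series-parallel graphs with quadratic costs. Given evaluation oracles, the approximation algorithm extends to Lipschitz continuous models and costs. For the System Optimum with polynomial costs, we give an approximation scheme and a quasi-polynomial exact algorithm.
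\end{abstract}

\section{Introduction}\label{sec:intro}

A traffic authority that sees a road filling up can display a detour on a sign. It cannot decide who takes the detour. If the suggestion is unattractive, it is ignored, and if it is very attractive, the congestion may simply move. Choosing the detour is therefore a path problem whose objective depends on the reaction of the drivers.

Bläsius et al.~\cite{B20} formalized this task as the \emph{Single Alternative Path} problem (SAP). They also introduced the variants D-SAP, in which the alternative shares no edge with the original route, and 1D-SAP, in which it leaves that route only once. Their main theorem~\cite[Theorem~3]{B20} reduces SAP to listing all Pareto-optimal paths of a multi-criteria shortest path problem. It needs two assumptions. The psychological model has to be \emph{Pareto-conform}, which roughly means that a better path is never a worse recommendation, and the cost functions have to come from a family of finite \emph{Pareto dimension}. The resulting algorithms for all three variants are exponential in the worst case.

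They apply the theorem to two kinds of models. In the \emph{System Optimum}, the drivers split in the best possible way. In a \emph{Quotient Model}, a fraction $x$ takes the alternative when the ratio of the two travel times is $c(x)$. The choice $c(x)=1$ is the User Equilibrium, and $c(x)=ax$ is the Linear Model. Their NP-hardness proof covers none of these. It uses drivers who accept a detour only if its cost function encodes a solution to a \textsc{SubsetSum} instance. This leaves open whether exponential time is needed for the models one actually wants to use.

\subparagraph*{Our Contribution.}
We show that the approximability of SAP in a Quotient Model is governed by the number
\begin{equation}\label{eq:rho}
 \rho(c)=\sup\left\{\frac{g(y)}{g(x)} : 0\le x\le y\le1,\ c(x)>0\right\},
 \qquad\text{where } g(x)=1-x+\frac{x}{c(x)}.
\end{equation}
Let $c$ be a fixed rational function, and let the edge costs be polynomials with non-negative coefficients whose degree is part of the input. We prove the following.
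\begin{enumerate}
\item SAP, 1D-SAP and D-SAP can be approximated within $(1+\varepsilon)\rho(c)$ in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm:approx}). Every factor below $\rho(c)$ is NP-hard for all three (Theorem~\ref{thm:inapprox}).
\item We have $\rho(c)=1$ if and only if the model is weakly Pareto-conform (Theorem~\ref{thm:conform}), which is the weakest assumption used by any algorithm in~\cite{B20}. All these models thus have a fully polynomial-time approximation scheme (FPTAS). They include the User Equilibrium and the Linear Model of any slope.
\item If $\rho(c)=1$, then D-SAP and 1D-SAP are solvable exactly in polynomial time, and so is the variant with any fixed number $k$ of detours (Theorem~\ref{thm:exact}).
\item For every such $c$, whatever the value of $\rho(c)$, SAP is NP-complete and the variant with $k$ detours is W[1]-hard in $k$ (Theorem~\ref{thm:np}).
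\end{enumerate}
None of the algorithms needs a bound on the Pareto dimension. The approximation algorithm also works for arbitrary monotone Lipschitz functions $c$ and costs that are given by evaluation oracles. For the System Optimum with polynomial costs we obtain an FPTAS and an exact quasi-polynomial algorithm (Theorem~\ref{thm:so}).

Our algorithms do not cover every abstractly Pareto-conform model. This cannot be avoided unless $\mathrm P=\mathrm{NP}$: in the reduction of~\cite{B20}, the optimal costs of yes- and no-instances differ by a factor of at least $3/2$.

The main idea is to compare paths at a single value of $x$, instead of comparing their entire cost functions. At the right value, two non-negative additive criteria suffice. The second criterion has to be chosen differently depending on whether $c(x)\le1$ or $c(x)>1$.

\subparagraph*{Related Work.}
The problem, the models and the two expressions for the cost in Lemma~\ref{lem:cost} are due to Bläsius et al.~\cite{B20}. Böther et al.~\cite{Boe21} extend the problem to several routes and treat it with an evolutionary heuristic. We are not aware of an earlier approximation guarantee for SAP.

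For a fixed value of $x$, we use the scaling and rounding technique developed for restricted shortest paths by Hassin~\cite{H92} and by Lorenz and Raz~\cite{LR01}. It yields a set of paths that is exact in one criterion and approximate in the other, a notion studied by Herzel et al.~\cite{He21}. Tsaggouris and Zaroliagis~\cite{TZ09} approximate non-linear objectives of a fixed number of additive criteria under a growth condition. In our setting the number of cost coefficients is unbounded, and the objective need not be monotone in them.

The exact algorithm for the System Optimum applies Gusfield's doubling argument for parametric shortest paths~\cite{G80}. Gajjar and Radhakrishnan~\cite{GR19} extended this argument to polynomial weights, and Nikolova et al.~\cite{N06} used parametric shortest paths in a similar way for stochastic routing. Our inapproximability proof starts from the directed two disjoint paths problem~\cite{FHW80}, as do Roughgarden's tight bounds for designing networks with linear latencies for selfish users~\cite{R06}.

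\section{Problem Formalization}\label{sec:problem}

We use the setting of~\cite{B20} and scale the demand to $1$.

\subparagraph*{Routes and Costs.}
We are given a directed graph $G$ with $n$ vertices and $m$ edges, and an \emph{original} $st$-path $Q$ with $q$ edges. Paths are simple and are identified with their edge sets. Every edge has a continuous, non-decreasing cost function $\tau_e\colon[0,1]\to\mathbb R_{>0}$, and we write $\tau_F=\sum_{e\in F}\tau_e$ for an edge set $F$. Suppose that a fraction $x$ of the drivers takes an $st$-path $P$ and the others take $Q$. The travel times on $P$ and on $Q$ are then
\[
 A_P(x)=\tau_{P\setminus Q}(x)+\tau_{P\cap Q}(1)
 \quad\text{and}\quad
 B_P(x)=\tau_{Q\setminus P}(1-x)+\tau_{P\cap Q}(1).
\]
The function $A_P$ is non-decreasing and $B_P$ is non-increasing. The overall travel time is
\[
 \Cost_P(x)=xA_P(x)+(1-x)B_P(x).
\]

\subparagraph*{Psychological Models.}
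A model assigns a fraction $x_P$ to each path $P$, and the cost of $P$ is $\Cost_P=\Cost_P(x_P)$. In the System Optimum, $x_P$ minimizes $\Cost_P(x)$. A Quotient Model is given by a continuous, non-decreasing function $c\colon[0,1]\to\mathbb R_{\ge0}$ with $c(1)>0$, and sets
\[
 x_P=\max\bigl(\{0\}\cup\{x\in[0,1] : c(x)A_P(x)\le B_P(x)\}\bigr).
\]
For strictly increasing costs and $P\ne Q$, this is the definition in~\cite{B20}. Since $cA_P-B_P$ is continuous and non-decreasing, we have
\begin{equation}\label{eq:signs}
\begin{aligned}
 x_P>0&\implies cA_P\le B_P\text{ on }[0,x_P],\\
 x_P<1&\implies cA_P\ge B_P\text{ at }x_P\text{ and }cA_P>B_P\text{ on }(x_P,1].
\end{aligned}
\end{equation}
In particular, $c(x_P)>0$. The function $c$ is fixed, and constants may depend on it. We write $\rho=\rho(c)$ for the value in~\eqref{eq:rho}. We call $c$ \emph{rational} if $c=p_1/p_2$ for integer polynomials $p_1,p_2$ with $p_2>0$ on $[0,1]$.

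\subparagraph*{Problem Variants.}
SAP asks for an $st$-path $P\ne Q$ that minimizes $\Cost_P$. A \emph{detour} is a maximal run of consecutive edges outside $Q$. In $k$D-SAP, the path may have at most $k$ detours, and in D-SAP it must satisfy $P\cap Q=\emptyset$. We call the paths allowed in the variant at hand \emph{admissible} and assume that one exists. The effect of also allowing $P=Q$ is discussed at the end of Section~\ref{sec:hardness}.

An $st$-walk is admissible if it misses at least one edge of $Q$ and obeys the restriction of the variant. Erasing its cycles gives an admissible path and increases no non-negative additive weight. The admissible walks correspond to the walks between designated start and end vertices in a graph $G'$ of polynomial size. For D-SAP, $G'$ is $G$ without the edges of $Q$. Otherwise, a vertex of $G'$ records a vertex of $G$, an edge of $Q$ that has to be avoided and, for $k$D-SAP, the number of detours begun so far and whether the last edge was outside $Q$.

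\subparagraph*{Input.}
Costs are \emph{polynomial} if every $\tau_e$ is a polynomial with non-negative rational coefficients and positive constant term, given by the list of all its coefficients. Let $\Delta\ge1$ bound the degrees. As in~\cite{B20}, costs are \emph{canonical} if $\tau_e(x)=a_ex^2+b_e$ with $a_e,b_e>0$.

Let $\mu=\min_e\tau_e(0)$ and $M=\sum_e\tau_e(1)$. For every path, all values of $A_P$, $B_P$ and $\Cost_P$ lie in $[\mu,M]$. In the \emph{oracle setting}, we can evaluate $c$ and the $\tau_e$, and we are given a number $\Lambda\ge1$ such that $\tau_Q$ has Lipschitz constant $\Lambda\mu$. There we count evaluations, arithmetic operations and comparisons. For polynomial costs, one can take $\Lambda=\Delta M/\mu$.

\section{Algorithms for Alternative Paths}\label{sec:algorithms}

In Sections~\ref{sec:two}--\ref{sec:exact}, we fix a Quotient Model with $\rho<\infty$. We first reduce the comparison of paths to two criteria that depend on $x$. We then find a suitable $x$ by a grid search for the approximation algorithm, and by bisection for the exact algorithms. Section~\ref{sec:so} treats the System Optimum.

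\subsection{Reduction to Two Criteria}\label{sec:two}

Define the edge weights
\[
 \ell_e(x)=\begin{cases}\tau_e(1)&\text{if }e\in Q,\\ \tau_e(x)&\text{if }e\notin Q,\end{cases}
 \qquad
 \sigma_e(x)=\begin{cases}\tau_e(1)-\tau_e(1-x)&\text{if }e\in Q,\\ 0&\text{if }e\notin Q.\end{cases}
\]
Then $0\le\sigma_e\le\ell_e$. Our first criterion is $S_P(x)=\sum_{e\in P}\sigma_e(x)$. It is non-decreasing in $x$, and
\begin{equation}\label{eq:additive}
 A_P(x)=\sum_{e\in P}\ell_e(x),\qquad B_P(x)=\tau_Q(1-x)+S_P(x),\qquad S_P\le\min\{A_P,B_P\}.
\end{equation}
Our second criterion is
\[
 W_P(x)=\begin{cases}A_P(x)&\text{if }c(x)\le1,\\ A_P(x)-S_P(x)/c(x)&\text{if }c(x)>1.\end{cases}
\]
In both cases, $W_P(x)$ is a sum of non-negative edge weights. We extend $A$, $S$ and $W$ to walks by counting edges with multiplicity.

We start with two expressions for the cost, and include their short proof.

\begin{lemma}[{\cite[Lemmas 12 and 13]{B20}}]\label{lem:cost}
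Let $z=x_P$. Then $\Cost_P\le c(z)g(z)A_P(z)$ and $\Cost_P\le g(z)B_P(z)$. The second inequality is an equality if $z<1$.
\end{lemma}
\begin{proof}
Evaluating all functions at $z$, we have $\Cost_P-cgA_P=(1-z)(B_P-cA_P)$ and $\Cost_P-gB_P=z(A_P-B_P/c)$. The claims follow from~\eqref{eq:signs}.
\end{proof}

The following score bounds the cost of a path without knowledge of $x_P$.

\begin{definition}
Let $c(x)>0$. If $c(x)>1$ and $c(x)A_P(x)>B_P(x)$, the \emph{score} of $P$ at $x$ is $U_P(x)=\infty$. Otherwise it is
\[
 U_P(x)=\begin{cases}g(x)\max\{B_P(x),\,c(x)A_P(x)\}&\text{if }x<1,\\ A_P(1)&\text{if }x=1.\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:sound}
For every path $P$ and every $x$ with $c(x)>0$, we have $\Cost_P\le\rho\,U_P(x)$.
\end{lemma}
\begin{proof}
Let $z=x_P$ and assume that the score is finite. If $z=x=1$, then $\Cost_P=U_P(1)$. If $z\ge x$ and $x<1$, then Lemma~\ref{lem:cost} gives
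\[
 \Cost_P\le g(z)B_P(z)\le\rho\,g(x)B_P(x)\le\rho\,U_P(x).
\]
Finally, let $z<x$. By~\eqref{eq:signs} we have $c(x)A_P(x)>B_P(x)$, so a finite score implies $c(x)\le1$. Hence $c(y)g(y)=1-(1-y)(1-c(y))$ is non-decreasing for $y\in[z,x]$. Lemma~\ref{lem:cost} gives
\[
 \Cost_P\le c(z)g(z)A_P(z)\le c(x)g(x)A_P(x)\le U_P(x),
\]
where we use $c(1)g(1)=1$ if $x=1$.
\end{proof}

Next, a path that is good in the two criteria has a good score.

\begin{lemma}\label{lem:two}
Let $P^*$ be a path with $z=x_{P^*}>0$, let $x\le z$ with $c(x)>0$, and let $\delta\ge0$. Then $U_{P^*}(z)=\Cost_{P^*}$, and $U_{P^*}(x)=g(x)B_{P^*}(x)$ if $x<1$. Moreover, every path $P$ with
\[
 W_P(x)\le W_{P^*}(x)\quad\text{and}\quad
 S_P(x)\le S_{P^*}(x)+\delta\min\{A_{P^*}(x),B_{P^*}(x)\}
\]
satisfies $U_P(x)\le(1+\delta)U_{P^*}(x)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:signs}, we have $cA_{P^*}\le B_{P^*}$ on $[0,z]$. This gives the formula for $U_{P^*}(x)$. The equality $U_{P^*}(z)=\Cost_{P^*}$ follows from Lemma~\ref{lem:cost} if $z<1$, and from the definition if $z=1$.

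From now on, all functions are evaluated at $x$. By~\eqref{eq:additive}, we have $B_P\le(1+\delta)B_{P^*}$.

Case 1: $c\le1$. The score of $P$ is finite, and $A_P\le A_{P^*}$. This settles $x=1$. It also gives $cA_P\le B_{P^*}$, which settles $x<1$.

Case 2: $c>1$. Here
\[
 cA_P-B_P=cW_P-\tau_Q(1-x)\le cW_{P^*}-\tau_Q(1-x)=cA_{P^*}-B_{P^*}\le0,
\]
so the score of $P$ is again finite. For $x<1$ it equals $gB_P\le(1+\delta)gB_{P^*}$. For $x=1$ it equals $A_P=W_P+S_P/c\le(1+\delta)A_{P^*}$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $P$ and $P^*$ be paths and let $z=x_{P^*}$. If $z=0$, or if $S_P(z)\le S_{P^*}(z)$ and $W_P(z)\le W_{P^*}(z)$, then $\Cost_P\le\rho\,\Cost_{P^*}$.
\end{corollary}
\begin{proof}
For $z>0$, combine Lemmas~\ref{lem:sound} and~\ref{lem:two} with $x=z$ and $\delta=0$. For $z=0$, we have $c(0)>0$, $g(0)=1$ and $\Cost_{P^*}=\tau_Q(1)$. Thus $\Cost_P\le g(x_P)B_P(x_P)\le\rho\,\tau_Q(1)$.
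\end{proof}

\subsection{Approximating SAP}\label{sec:approx}

Let $0<\varepsilon\le1$ and set
\[
 \delta=\frac\varepsilon8,\qquad L=\log_2\frac{2\Lambda M}{\varepsilon\mu},\qquad
 \kappa=\min\left\{\frac\mu M,\ c(1),\ \frac1{c(1)}\right\}.
\]
We have $g\ge\min\{1,1/c(1)\}\ge\kappa$. Moreover, $c(x_P)\ge\kappa$ for every path, because either $x_P=1$ or $c(x_P)\ge B_P(x_P)/A_P(x_P)\ge\mu/M$. The next lemma gives a single grid that serves all paths.

\begin{lemma}\label{lem:grid}
Let $c$ be Lipschitz continuous. With $O(L^2/\varepsilon)$ evaluations of $c$ and $\tau_Q$, one can compute a set $X\subseteq[0,1]$ of $O(L^2/\varepsilon)$ numbers with $O(L)$ bits each that contains $0$ and $1$ and has the following property. For every $z\in[0,1]$, the largest $x\in X$ with $x\le z$ satisfies
\begin{enumerate}
\item[(a)] $B_P(x)\le(1+\delta)B_P(z)$ for every path $P$,
\item[(b)] $z-x\le\delta(1-z+\kappa)$, and
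\item[(c)] $c(x)>0$ and $g(x)\le(1+2\delta)g(z)$, provided that $c(z)\ge\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the positive monotone functions
\[
 f_1(x)=\tau_Q(1-x),\qquad f_2(x)=1-x+\kappa,\qquad f_3(x)=\max\{c(x),\kappa/2\}.
\]
For each of them, both the maximum and the Lipschitz constant are at most $2^{O(L)}$ times the minimum. Starting with $[0,1]$, recursively halve every interval at whose endpoints the values of some $f_i$ differ by a factor of more than $1+\delta$. Let $X$ be the set of all endpoints. An interval that is halved has length at least $\delta2^{-O(L)}$, so there are $O(L)$ levels. By monotonicity, only $O(L/\delta)$ intervals are halved on each level. This gives the size bounds.

The values $f_i(x)$ and $f_i(z)$ differ by a factor of at most $1+\delta$. For $f_1$ this gives (a), by~\eqref{eq:additive} and $S_P(x)\le S_P(z)$. For $f_2$ it gives (b). If $c(z)\ge\kappa$, then $f_3(x)\ge c(z)/(1+\delta)>\kappa/2$, and hence $c(x)\ge c(z)/(1+\delta)$. Together with (b), we obtain
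\[
 g(x)\le(1+\delta)(1-z)+\delta\kappa+(1+\delta)\frac z{c(z)}=(1+\delta)g(z)+\delta\kappa\le(1+2\delta)g(z).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:approx}
Consider a Quotient Model with Lipschitz continuous $c$ and $\rho(c)<\infty$. In the oracle setting, SAP, $k$D-SAP and D-SAP can be approximated within $(1+\varepsilon)\rho(c)$ with a number of operations polynomial in $n$, $m$, $L$ and $1/\varepsilon$. For rational $c$ and polynomial costs, the running time on a Turing machine is polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
For every $x\in X$ with $c(x)>0$ and every $K\in\{\mu,2\mu,4\mu,\dots\}$ with $K\le M$, we do the following. Let $\theta=\delta K/q$ and give each edge the rounded weight $\lfloor\sigma_e(x)/\theta\rfloor$. For each integer $0\le b\le2q/\delta$, find an admissible walk that minimizes $W(x)$ among those of rounded weight $b$, if there is one. One run of Dijkstra's algorithm on $O(q/\delta)$ copies of $G'$ does this for all $b$, where the copy records the rounded weight so far. Erase the cycles of each walk, and store the resulting path $P$ with its score $U_P(x)$. At the end, return a stored path of smallest score.

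There are $O(L^3/\varepsilon)$ runs of Dijkstra's algorithm. Rounded weights matter only up to $2q/\delta$ and can thus be found by comparisons. For rational $c$ and polynomial costs, $L$ and the lengths of all numbers are polynomial. This proves the time bounds.

Let $P^*$ be optimal, let $z=x_{P^*}$, and let $x$ be the grid point for $z$ from Lemma~\ref{lem:grid}. As $c(z)\ge\kappa$, the algorithm considers $x$. It also considers a value $K$ with
\[
 K\le\min\{A_{P^*}(x),B_{P^*}(x)\}<2K.
\]
By~\eqref{eq:additive}, the rounded weight $b$ of $P^*$ is at most $2K/\theta=2q/\delta$. Let $P$ be the path stored for $x$, $K$ and $b$. Then $W_P(x)\le W_{P^*}(x)$. Since $P$ has rounded weight at most $b$ and at most $q$ edges with $\sigma_e(x)>0$, we also get
\[
 S_P(x)\le\theta(b+q)\le S_{P^*}(x)+\delta K.
\]

If $z=0$, every stored path is a $\rho$-approximation by Corollary~\ref{cor:two}. Otherwise, Lemma~\ref{lem:two} gives $U_P(x)\le(1+\delta)U_{P^*}(x)$. If $z=1$, then $x=1$ and $U_{P^*}(x)=\Cost_{P^*}$. If $0<z<1$, then Lemmas~\ref{lem:grid} and~\ref{lem:cost} give
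\[
 U_{P^*}(x)=g(x)B_{P^*}(x)\le(1+2\delta)(1+\delta)\,g(z)B_{P^*}(z)=(1+2\delta)(1+\delta)\,\Cost_{P^*}.
\]
Since $(1+\delta)^2(1+2\delta)\le1+\varepsilon$, the smallest score is at most $(1+\varepsilon)\Cost_{P^*}$. Lemma~\ref{lem:sound} completes the proof.
\end{proof}

\subsection{Exact Algorithms for Few Detours}\label{sec:exact}

If there are only few possibilities for the function $S_P$, we can remove the factor $1+\varepsilon$. We use standard facts on non-zero integer polynomials of degree at most $D$ with $b$-bit coefficients~\cite{BPR06}. Distinct real roots of such a polynomial have distance at least $2^{-\mathrm{poly}(D,b)}$. Moreover, the real roots can be isolated, and the values of such polynomials at such roots can be compared, in time $\mathrm{poly}(D,b)$.

For rational $c=p_1/p_2$ and polynomial costs, $x_P$ is $0$, $1$, or a root of $p_1A_P-p_2B_P$. By~\eqref{eq:signs}, this polynomial is non-zero if $x_P<1$. Hence the costs of two paths can be compared exactly in polynomial time.

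\begin{theorem}\label{thm:exact}
Consider a Quotient Model with rational $c$, and polynomial costs. An admissible path of cost at most $\rho(c)$ times the optimum, and thus an optimal path if $\rho(c)=1$, can be computed
\begin{enumerate}
\item[(a)] for D-SAP in polynomial time,
\item[(b)] for $k$D-SAP in time $(q+1)^{O(k)}$ times a polynomial in the input size, and
\item[(c)] for SAP in time polynomial in the input size and $\sum_{e\in Q}a_e$, if the costs on $Q$ are given as $\tau_e=a_e\psi+b_e$ with a common polynomial $\psi$, positive integers $a_e$ and constants $b_e$.
\end{enumerate}
\end{theorem}
\begin{proof}
We form classes of admissible walks such that every admissible path belongs to a class and all walks in a class have the same function $S$. In (a), there is one class, with $S=0$. In (b), we take the walks that repeat no edge of $Q$ and classify them by the set of edges of $Q$ that they use. For every prefix of such a walk, this set is a union of at most $k+1$ subpaths of $Q$, which leaves at most $(q+1)^{2k+2}$ possibilities. In (c), we classify by the sum of the $a_e$ over the traversed edges of $Q$, and allow sums up to $\sum_{e\in Q}a_e$.

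We record this information in the vertices of $G'$. For a class and a rational $x$, Dijkstra's algorithm then finds a walk $Z(x)$ in the class that minimizes $A(x)$. Its length is bounded by the size of the extended graph.

For each non-empty class, let $B(x)=\tau_Q(1-x)+S(x)$ and start with $[u,v]=[0,1]$. Test whether the midpoint $y$ satisfies $c(y)A_{Z(y)}(y)\le B(y)$. If so, set $u=y$, and otherwise set $v=y$. Repeat this for a number of steps specified below. Erase the cycles of $Z(u)$ and $Z(1)$ and store both paths. Finally, return the cheapest stored path.

Let $P^*$ be optimal and let $z=x_{P^*}$. By Corollary~\ref{cor:two}, we may assume $z>0$. Consider the class of $P^*$, for which $B=B_{P^*}$. We claim that one of the walks $Z\in\{Z(u),Z(1)\}$ satisfies
\begin{equation}\label{eq:claim}
 A_Z(z)\le A_{P^*}(z).
\end{equation}
As $S_Z=S_{P^*}$, this implies $W_Z(z)\le W_{P^*}(z)$. Erasing cycles increases neither criterion, so the theorem then follows from Corollary~\ref{cor:two}.

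For $z=1$, the walk $Z(1)$ satisfies~\eqref{eq:claim}. So let $0<z<1$ and $Z=Z(u)$. The test succeeds at every $y\le z$, because $P^*$ is in the class. Hence $z\le v$.

Case 1: $u\ge z$. Then $u>0$, so the test succeeded at $u$, and
\[
 c(z)A_Z(z)\le c(u)A_Z(u)\le B(u)\le B(z)=c(z)A_{P^*}(z).
\]

Case 2: $u<z$. We have $A_Z(u)\le A_{P^*}(u)$. If~\eqref{eq:claim} fails, then $A_Z-A_{P^*}$ is a non-zero polynomial with a root in $[u,z)$. The non-zero polynomial $(A_Z-A_{P^*})(p_1A_{P^*}-p_2B)$ then has two distinct roots in $[u,v]$. After clearing denominators, its degree and the lengths of its coefficients are bounded by a fixed polynomial in the sizes of the input and the extended graph. A polynomial number of bisection steps therefore makes $v-u$ smaller than the root separation bound, which is a contradiction.
\end{proof}

\subsection{The System Optimum}\label{sec:so}

For the System Optimum, one criterion is enough. By~\eqref{eq:additive},
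\begin{equation}\label{eq:so}
 \Cost_P(x)=(1-x)\tau_Q(1-x)+\sum_{e\in P}\bigl(x\ell_e(x)+(1-x)\sigma_e(x)\bigr).
\end{equation}
For fixed $x$, minimizing $\Cost_P(x)$ is thus a shortest path problem in $G'$ with non-negative weights.

\begin{theorem}\label{thm:so}
For the System Optimum, SAP, $k$D-SAP and D-SAP can be approximated within $1+\varepsilon$ by $O(L^2/\varepsilon)$ shortest path computations in the oracle setting. For polynomial costs, this is an FPTAS, and an optimal path can be computed in time $N^{O(\log n)}$, where $N$ is the input size.
\end{theorem}
\begin{proof}
Compute $X$ as in Lemma~\ref{lem:grid} with $c=1$, so that $\kappa=\mu/M$. Return the path of a pair $(P,x)$ that minimizes $\Cost_P(x)$ over all admissible $P$ and all $x\in X$. Its cost is at most this minimum. Let $P^*$ be optimal, let $z=x_{P^*}$, and let $x$ be the grid point for $z$. Parts (a) and (b) of Lemma~\ref{lem:grid} give
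\begin{align*}
 \Cost_{P^*}(x)&\le zA_{P^*}(z)+(1+\delta)(1-x)B_{P^*}(z)
 \le(1+\delta)\bigl(\Cost_{P^*}+(z-x)B_{P^*}(z)\bigr)\\
 &\le(1+\delta)\bigl(\Cost_{P^*}+\delta(1-z)B_{P^*}(z)+\delta\mu\bigr)
 \le(1+\delta)(1+2\delta)\,\Cost_{P^*},
\end{align*}
which proves the approximation guarantee.

For the exact algorithm, we use the doubling argument of~\cite{G80,GR19} on $G'$ with the weights in~\eqref{eq:so}. Let $\nu=n^{O(1)}$ be the number of vertices of $G'$. In round $j$, we maintain a partition of $[0,1]$ into cells, which are points or intervals. For each cell and each pair of vertices, we store a walk that is shortest throughout the cell among the walks with at most $2^j$ edges, if there is one. Round $0$ is given by the edges.

To get to round $j+1$, we have to compare, in each cell and for each pair, at most $\nu$ concatenations of two stored walks. Their weights are polynomials of degree at most $\Delta+1$. We cut the cell at the roots of all non-zero differences of competing weights. This creates $O(\nu^4\Delta)$ cells, on each of which the order is fixed. After $\lceil\log_2\nu\rceil$ rounds, there are $(\nu\Delta)^{O(\log\nu)}$ cells, and the stored walks are shortest among all walks. Every stored walk has at most $2\nu$ edges, so all polynomials that occur have polynomial size.

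Erase the cycles of all stored walks from start to end vertices. For every $x$, one of the resulting paths minimizes $\Cost_P(x)$. The cheapest of them is therefore optimal. We can identify it exactly, as each polynomial $\Cost_P(x)$ attains its minimum at $0$, at $1$, or at a root of its derivative.
\end{proof}

\section{Psychological Models and Their Approximation Factors}\label{sec:models}

We now relate $\rho$ to the assumption made in~\cite{B20}. A model is \emph{weakly Pareto-conform} if, in every instance, $P_1\cap Q=P_2\cap Q$ and $\tau_{P_1}\le\tau_{P_2}$ together imply $\Cost_{P_1}\le\Cost_{P_2}$. Every Pareto-conform model has this property. The following lemma shows that, if $\rho>1$, a slower alternative can be the better recommendation by any factor below $\rho$.

\begin{lemma}\label{lem:gap}
Consider a Quotient Model and let $1\le r<\rho$. There are positive rationals $\lambda_1>\lambda_2$, $x_0<1$, $\eta$ and $T$ such that the following holds for every path $P$ with $|B_P-1|\le\eta$ on $[x_0,1]$.
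\begin{enumerate}
\item[(a)] If $|A_P(x)-\lambda_1(1+x^2)|\le\eta$ for all $x$, then $\Cost_P<T$.
\item[(b)] If $|A_P(x)-\lambda_2(1+x^2)|\le\eta$ for all $x$, then $\Cost_P>rT$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $g$ is continuous where $c>0$. Hence there are $0<x_1<x_2<1$ with $c(x_1)>0$ and $g(x_2)>r\,g(x_1)$. Choose rationals $x_0\in(0,x_1)$ and $T\in(g(x_1),g(x_2)/r)$. Let $\bar\lambda_i=1/(c(x_i)(1+x_i^2))$, so that $\bar\lambda_1>\bar\lambda_2$.

The function $\bar\lambda_ic(x)(1+x^2)-1$ is negative for $x<x_i$ and positive for $x>x_i$. Fix a small $\zeta>0$. If $A_P$ and $B_P$ are uniformly close enough to $\bar\lambda_i(1+x^2)$ and $1$ on $[x_0,1]$, then $cA_P-B_P$ is negative at $x_i-\zeta$ and positive at $x_i+\zeta$. It follows that $|x_P-x_i|\le\zeta$. Thus $\Cost_P=g(x_P)B_P(x_P)$ can be forced to be arbitrarily close to $g(x_i)$. It remains to choose rationals $\lambda_i$ close enough to $\bar\lambda_i$, and $\eta$ small enough.
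\end{proof}

\begin{theorem}\label{thm:conform}
A Quotient Model is weakly Pareto-conform if and only if $\rho(c)=1$. For differentiable $c$, this holds if and only if $c(x)(1-c(x))\le xc'(x)$ for all $x\in[0,1]$.
\end{theorem}
\begin{proof}
If $P_1\cap Q=P_2\cap Q$ and $\tau_{P_1}\le\tau_{P_2}$, then $S_{P_1}=S_{P_2}$ and $W_{P_1}\le W_{P_2}$. For $\rho=1$, Corollary~\ref{cor:two} gives $\Cost_{P_1}\le\Cost_{P_2}$.

For $\rho>1$, apply Lemma~\ref{lem:gap} with $r=1$. Take three disjoint routes $Q$, $P_1$ and $P_2$ with costs $1+\eta x^2$, $\lambda_2(1+x^2)$ and $\lambda_1(1+x^2)$, respectively. Then $\tau_{P_1}\le\tau_{P_2}$, but $\Cost_{P_1}>T>\Cost_{P_2}$.

Finally, $\rho=1$ means that $g$ is non-increasing where $c>0$. There we have $g'=(c(1-c)-xc')/c^2$. Where $c=0$, the stated inequality holds trivially.
\end{proof}

The inequality in Theorem~\ref{thm:conform} is one of the two conditions that together are shown to suffice for Pareto-conformity in~\cite[Theorem~15]{B20}. The other one, $c(1)\le1$, is not needed for our algorithms.

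\begin{corollary}\label{cor:models}
We have $\rho(c)=1$ for the User Equilibrium, for every model with $c\ge1$, and for $c(x)=ax$ and $c(x)=\tanh(ax)$ with any $a>0$. For a constant $c=a<1$, we have $\rho(c)=1/a$. For every rational $c$, the value $\rho(c)$ is finite.
\end{corollary}
\begin{proof}
If $c\ge1$, then $g(x)=1-x(1-1/c(x))$ is non-increasing. For $c(x)=ax$, we have $g(x)=1-x+1/a$. For $c(x)=\tanh(ax)$, we have $c\le ax$ and hence $c(1-c)\le ax(1-c^2)=xc'$. For $c=a<1$, the function $g$ increases from $1$ to $1/a$. If $c$ is rational, then $g$ is a rational function that is continuous on $(0,1]$ and bounded away from $0$. It is either bounded, or decreasing in a neighborhood of its pole at $0$. In both cases the supremum in~\eqref{eq:rho} is finite.
\end{proof}

\section{Hardness of SAP}\label{sec:hardness}

We first show that the factor $\rho$ in our algorithms cannot be improved.

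\begin{theorem}\label{thm:inapprox}
For every Quotient Model and every constant $1\le r<\rho(c)$, it is NP-hard to approximate SAP, $k$D-SAP for any $k\ge1$, and D-SAP within the factor $r$, even for canonical costs.
\end{theorem}
\begin{proof}
Given a directed graph and distinct vertices $u_1,v_1,u_2,v_2$, it is NP-complete to decide whether there are a $u_1v_1$-path and a $u_2v_2$-path that are vertex-disjoint~\cite{FHW80}. We may assume that $(v_1,u_2)$ is not an edge, as neither path could use it.

Take the constants of Lemma~\ref{lem:gap}. Each of the $m$ given edges gets the cost $\eta(1+x^2)/(2m)$. Let $t=v_2$, and add a vertex $s$ and three edges: the original route $(s,t)$ with cost $1+\eta x^2/2$, the edge $(s,u_1)$ with cost $\lambda_2(1+x^2)$, and the edge $e^*=(v_1,u_2)$ with cost $(\lambda_1-\lambda_2)(1+x^2)$.

Every alternative starts with $(s,u_1)$ and is disjoint from $Q$, so all variants coincide. By Lemma~\ref{lem:gap}, it costs less than $T$ if it contains $e^*$, and more than $rT$ otherwise. A simple $st$-path through $e^*$ exists if and only if the two disjoint paths exist. If there is no alternative at all, the answer is therefore no. Otherwise, an $r$-approximate solution contains $e^*$ if and only if the answer is yes.
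\end{proof}

Together with Theorems~\ref{thm:approx}, \ref{thm:exact} and~\ref{thm:conform}, this gives a dichotomy.

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$. For a Quotient Model with rational $c$ and for polynomial costs, the following are equivalent: the model is weakly Pareto-conform; SAP has an FPTAS; 1D-SAP is solvable in polynomial time; D-SAP is solvable in polynomial time.
\end{corollary}

It remains to show that SAP is hard to solve exactly even if $\rho=1$. Consider an instance with canonical costs and $\tau_Q(1)=1$, and let $\varphi(x)=2x-x^2$. Every path $P$ has $A_P(x)=\alpha x^2+\beta$ and $B_P(x)=1-\gamma\varphi(x)$, where
\[
 \alpha=\sum_{e\in P\setminus Q}a_e,\qquad
 \beta=\sum_{e\in P\setminus Q}b_e+\tau_{P\cap Q}(1),\qquad
 \gamma=\sum_{e\in Q\setminus P}a_e.
\]
We call $(\alpha,\beta,\gamma)$ the \emph{type} of $P$. The next lemma finds a line segment of types on which the cost has a strict interior minimum. Reaching this minimum will amount to hitting a given sum exactly.

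\begin{lemma}\label{lem:line}
Let $c$ be rational. There are a rational $T<1$, a point $\mathbf p=(\alpha_0,\beta_0,\gamma_0)\in\mathbb Q_{>0}^3$ with $\gamma_0<1$, a vector $\mathbf v=(v_1,v_2,1)\in\mathbb Q^3$, and a smooth function $J$ on an open ball $\Omega$ around $\mathbf p$ such that
\begin{enumerate}
\item[(a)] a path of type $\mathbf w\in\Omega$ has cost at most $T$ if and only if $J(\mathbf w)\le0$,
\item[(b)] $\partial J/\partial\beta=1$, and
\item[(c)] $J(\mathbf p)=0$, and $J(\mathbf p+y\mathbf v)>0$ whenever $y\ne0$ and $\mathbf p+y\mathbf v\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
The non-decreasing rational function $c$ cannot vanish on an interval. Hence $c$ and $g$ are positive and smooth on $(0,1]$. Let $F(x,\gamma)=g(x)(1-\gamma\varphi(x))$. Then
\[
 F(x,1)=g(x)(1-x)^2,\qquad F_x(x,1)=(1-x)\bigl(g'(x)(1-x)-2g(x)\bigr).
\]
Choosing first a rational $z<1$ and then a rational $\gamma_0<1$ close enough to $1$, we obtain $T:=F(z,\gamma_0)<1$ and $F_x(z,\gamma_0)<0$. Choose positive rationals $\alpha_0,\beta_0$ with $c(z)(\alpha_0z^2+\beta_0)=1-\gamma_0\varphi(z)$.

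Fix a small open interval $I\subseteq(0,1)$ around $z$ on which $F(\cdot,\gamma)$ is strictly decreasing for all $\gamma$ near $\gamma_0$. By the implicit function theorem, there is a smooth function $\xi$ with values in $I$ such that $\xi(\gamma_0)=z$ and $F(\xi(\gamma),\gamma)=T$ near $\gamma_0$. Its derivative $\xi'(\gamma_0)=g(z)\varphi(z)/F_x(z,\gamma_0)$ is rational and non-zero. Define
\[
 J(\alpha,\beta,\gamma)=\alpha\,\xi(\gamma)^2+\beta-\frac{1-\gamma\varphi(\xi(\gamma))}{c(\xi(\gamma))}.
\]
Then (b) holds and $J(\mathbf p)=0$.

For all types near $\mathbf p$, the function $cA_P-B_P$ is strictly increasing, and for the type $\mathbf p$ it vanishes at $z$. If $\Omega$ is small enough, every path with type in $\Omega$ therefore has $x_P\in I$, and $\Cost_P=F(x_P,\gamma)$ by Lemma~\ref{lem:cost}. Thus $\Cost_P\le T$ if and only if $x_P\ge\xi(\gamma)$. This holds if and only if $cA_P\le B_P$ at $\xi(\gamma)$, which is (a).

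The second derivative of $J$ at $\mathbf p$ in direction $(v_1,v_2,1)$ is
\[
 4v_1z\,\xi'(\gamma_0)+J_{\gamma\gamma}(\mathbf p).
\]
Choose an integer $v_1$ that makes it positive. The gradient $\nabla J(\mathbf p)$ is rational, so by (b) there is a rational $v_2$ with $\nabla J(\mathbf p)\cdot\mathbf v=0$. After shrinking $\Omega$, we obtain (c).
\end{proof}

\begin{theorem}\label{thm:np}
For every Quotient Model with rational $c$, and in particular for the User Equilibrium and the Linear Model with rational slope, the decision version of SAP with polynomial costs is NP-complete, and $k$D-SAP is W[1]-hard with parameter $k$. Both hold even for canonical costs on acyclic series-parallel graphs.
\end{theorem}
\begin{proof}
Membership in NP follows from the facts at the beginning of Section~\ref{sec:exact}. For hardness, we reduce from the following problem. Given non-empty sets $Y_1,\dots,Y_k$ of integers, decide whether one can pick a number from each set so that the sum is $0$.

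This problem is NP-hard, and W[1]-hard in $k$, by a standard encoding of \textsc{Clique}, which is W[1]-hard in the clique size~\cite{DF95}. To ask for a clique of size $h$ in a graph on $\{1,\dots,N\}$, reserve one digit in base $N+1$ for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,h\}$. For each $i$, take a set that contains, for every vertex $u$, the number with digit $u$ in all positions $(i,j)$. For each $i<j$, take a set that contains, for every ordered pair $(u,v)$ of adjacent vertices, the negative of the number with digit $u$ in position $(i,j)$ and digit $v$ in position $(j,i)$. All other digits are $0$. The selections with sum $0$ are exactly the ordered cliques of size $h$.

Now let $Y_1,\dots,Y_k$ be given, and scale all numbers by a common positive factor so that they lie in $[-1,1]$. We first fix constants that depend only on $c$. Take the objects of Lemma~\ref{lem:line} and let $H=4+|v_1|+|v_2|$. By (b), there is an integer $K\ge5$ such that $\mathbf u=(-H,K-H,-2)$ satisfies $\nabla J(\mathbf p)\cdot\mathbf u>0$. Shrink $\Omega$ so that $\nabla J\cdot\mathbf u>0$ on $\Omega$. Choose a rational $\eta>0$ so small that
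\begin{itemize}
\item $\mathbf p+y\mathbf v+r\mathbf u\in\Omega$ for all $|y|\le\eta$ and $0\le r\le\eta$,
\item all coordinates of $\mathbf p-\eta(H,H,2)$ are positive, and
\item $1-\eta K>\max\{T,\gamma_0\}$.
\end{itemize}
Let $\lambda=\eta/k$. The graph is a series composition of $k+1$ gadgets.

The first gadget has one edge $e_0$ of $Q$, with quadratic coefficient $\gamma_0-2\eta$ and with $\tau_{e_0}(1)=1-\eta K$. Parallel to it is a bypass with cost $(\alpha_0-\eta H)x^2+(\beta_0-\eta H)$. Both functions are canonical. Taking the bypass contributes $\mathbf p-\eta(H,H,2)$ to the type.

Each set $\{y_1<\dots<y_h\}$ of the instance has a gadget with a subpath $e_1,\dots,e_h$ of $Q$. With $y_0=-2$, the edge $e_j$ has quadratic coefficient $\lambda(y_j-y_{j-1})$. Its constant term is $\lambda/h$ for $j\ge2$. The constant term of $e_1$ is chosen so that $\sum_{j=1}^h\tau_{e_j}(1)=\lambda K$, and it is at least $\lambda(K-4)>0$. Let $R_j=\sum_{i>j}\tau_{e_i}(1)$, which is at most $3\lambda$. For each $j$, we add a bypass from the tail of $e_1$ to the head of $e_j$ with the canonical cost
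\[
 \lambda(H+y_jv_1)\,x^2+\lambda(H+y_jv_2)-R_j.
\]
A path through this gadget has two kinds of options. It can take bypass $j$ and then follow $Q$, which contributes $\lambda((H,H,2)+y_j\mathbf v)$ to its type. Or it can stay on $Q$, which contributes $(0,\lambda K,0)=\lambda((H,H,2)+\mathbf u)$.

To avoid parallel edges, we subdivide each bypass and split its cost equally. The graph is acyclic and series-parallel, it has polynomial size, and $\tau_Q(1)=1$.

A path that contains $e_0$ has $A_P,B_P\ge1-\eta K>T$ and thus costs more than $T$. Every other path has type $\mathbf p+y\mathbf v+r\mathbf u\in\Omega$, where $y/\lambda$ is the sum of the numbers whose bypasses it takes and $r/\lambda$ is the number of gadgets in which it stays on $Q$. We have
\[
 J(\mathbf p+y\mathbf v+r\mathbf u)\ge J(\mathbf p+y\mathbf v)\ge0,
\]
with equality throughout if and only if $r=y=0$. By Lemma~\ref{lem:line}(a), a path of cost at most $T$ exists if and only if some selection has sum $0$. All paths have at most $k+1$ detours, so this is also a parameterized reduction to $(k+1)$D-SAP.
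\end{proof}

\begin{remark*}
One may also allow $P=Q$, that is, making no recommendation at cost $\tau_Q(1)$. All algorithms keep their guarantees if we add $Q$ as a candidate with score $\tau_Q(1)$, and the proof of Theorem~\ref{thm:np} is unchanged. Theorem~\ref{thm:inapprox} then holds with polynomial instead of canonical costs. To see this, add $Kx^D$ to the cost of $Q$, where $K\ge rT$ and $D$ are integer constants with $K(1-x_0)^D\le\eta/2$. Lemma~\ref{lem:gap} still applies to all alternatives, and $Q$ itself costs more than $rT$.
\end{remark*}

\section{Conclusion}

For Quotient Models with rational $c$ and polynomial costs, the number $\rho(c)$ is the exact approximation threshold of SAP and of its disjoint variants, unless $\mathrm P=\mathrm{NP}$. For the User Equilibrium and the Linear Model with rational slope, the exponential enumeration of Pareto-optimal paths can be replaced by an FPTAS, and by an exact polynomial algorithm if the number of detours is bounded. Without such a bound, exact optimization is NP-hard in these models.

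We have not decided whether the System Optimum admits an exact polynomial algorithm. By Theorem~\ref{thm:so}, this case with polynomial costs is not NP-hard unless all of NP can be solved in quasi-polynomial time. The reduction in Theorem~\ref{thm:inapprox} relies on directed cycles, so factors below $\rho(c)$ might be achievable in acyclic or planar networks. Finally, our results concern the worst case, and we have not compared the algorithms with multi-criteria search on real road networks.

\begin{thebibliography}{99}

\bibitem{BPR06}
S.~Basu, R.~Pollack, and M.-F.~Roy.
\emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{B20}
T.~Bläsius, M.~Böther, P.~Fischbeck, T.~Friedrich, A.~Gries, F.~Hüffner, O.~Kißig, P.~Lenzner, L.~Molitor, L.~Schiller, A.~Wells, and S.~Wietheger.
A strategic routing framework and algorithms for computing alternative paths.
In \emph{ATMOS 2020}, OASIcs 85, pages 10:1--10:14, 2020. Statement numbers refer to arXiv:2008.10316.

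\bibitem{Boe21}
M.~Böther, L.~Schiller, P.~Fischbeck, L.~Molitor, M.~S.~Krejca, and T.~Friedrich.
Evolutionary minimization of traffic congestion. In \emph{GECCO}, 2021.

\bibitem{DF95}
R.~G.~Downey and M.~R.~Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\emph{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{FHW80}
S.~Fortune, J.~Hopcroft, and J.~Wyllie.
The directed subgraph homeomorphism problem.
\emph{Theoretical Computer Science}, 10:111--121, 1980.

\bibitem{GR19}
K.~Gajjar and J.~Radhakrishnan.
Parametric shortest paths in planar graphs. In \emph{FOCS}, 2019. arXiv:1811.05115.

\bibitem{G80}
D.~Gusfield.
\emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{H92}
R.~Hassin.
Approximation schemes for the restricted shortest path problem.
\emph{Mathematics of Operations Research}, 17:36--42, 1992.

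\bibitem{He21}
A.~Herzel, C.~Bazgan, S.~Ruzika, C.~Thielen, and D.~Vanderpooten.
One-exact approximate Pareto sets.
\emph{Journal of Global Optimization}, 80:87--115, 2021. arXiv:1908.10561.

\bibitem{LR01}
D.~H.~Lorenz and D.~Raz.
A simple efficient approximation scheme for the restricted shortest path problem.
\emph{Operations Research Letters}, 28:213--219, 2001.

\bibitem{N06}
E.~Nikolova, J.~A.~Kelner, M.~Brand, and M.~Mitzenmacher.
Stochastic shortest paths via quasi-convex maximization. In \emph{ESA}, 2006.

\bibitem{R06}
T.~Roughgarden.
On the severity of Braess's paradox: Designing networks for selfish users is hard.
\emph{Journal of Computer and System Sciences}, 72:922--953, 2006.

\bibitem{TZ09}
G.~Tsaggouris and C.~Zaroliagis.
Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications.
\emph{Theory of Computing Systems}, 45:162--186, 2009.

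\end{thebibliography}
\end{document}
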